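\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}

\title{Identifiability of Uncoupled Regression\\ from Pairwise Comparison Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{uncoupled regression from pairwise comparison data}, a learner knows the marginal distribution of the target and observes which of two random individuals has the larger target. These data are known to determine the regression function when the marginal is uniform, and to fail on a specially built example. We ask for which joint distributions they succeed. The answer depends on the \emph{least} noisy members of the population. Call a level of the target \emph{resolved} if some individuals have targets concentrated arbitrarily tightly around it. For atomless features and log-concave conditional distributions, we prove that the regression function is determined, among all joint distributions, if and only if the marginal density is constant on the unresolved levels that each individual can reach. Thus the linear model with Gaussian noise is never determined, however small the noise, whereas some much noisier heteroscedastic models are. We also propose a method whose bias is bounded by the non-uniformity of the marginal times the smallest noise available at every level. This dependence on the noise is optimal, and no method that ignores who was compared with whom can attain it.
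\end{abstract}

\section{Introduction}

Sensitive targets such as income are often released without any link to the individuals they describe. \emph{Uncoupled regression} \citep{CS16} is the task of learning a predictor from such data. The two marginal distributions do not reveal how the target depends on the features, so further information is needed.

\citet{Xu19} proposed to obtain this information from \emph{pairwise comparisons}, with no model for the regression function. Their two methods, risk approximation (RA) and target transformation (TT), are consistent when the target is uniform, and the bias of TT is controlled by the largest noise in the population. They also constructed two joint distributions with the same data and different regression functions. In that example every comparison is a fair coin flip. It therefore says little about a population whose features are informative, such as the Gaussian linear model of their experiments.

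In this paper, we ask \emph{which joint distributions have a regression function that the data determine}. The answer is expressed by the \emph{resolution} $\rho(y)$, the smallest root mean square distance between a level $y$ and the target of any individual. Individuals with nearly deterministic targets serve as yardsticks for everyone else. They may be rare, and the learner need not be told who they are, because their comparisons with one another reveal them.

This observation leads to a risk estimator that weights each comparison according to the opponent. Its bias is controlled by $\max_y\rho(y)$, however noisy the rest of the population is. Our main result is a converse: for log-concave conditional distributions, yardsticks and flat parts of the marginal density are the \emph{only} sources of identifiability. To prove it, we move the regression function and then restore all comparison probabilities exactly, by adding oscillations on a Cantor-like family of intervals. The same construction gives a lower bound of order $\min_y\rho(y)$.

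Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} defines the problem. Section~\ref{sec:ladder} presents the method together with upper and lower bounds. Section~\ref{sec:ident} gives the criterion for identifiability, Section~\ref{sec:examples} applies it, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

Without comparisons, uncoupled regression relies on structure such as monotonicity in a scalar feature \citep{CS16,RW19}. With comparisons, the closest work is \citet{Xu19}, whose data model we keep unchanged. \citet{Zhang20} proved consistency up to an additive constant when the noise is assumed to be homoscedastic and Gaussian, and \citet{XuY18} combined comparisons with some labeled data. Our learner has neither a noise model nor labels.

A related question in choice theory is whether winning probabilities determine independent random utilities. Among location families, Cram\'er's theorem shows that Thurstone's probabilities force Gaussian utilities; see \citet{Yellott77}. We show that this fails among general families, even up to a common change of scale. In preference learning, \citet{SLH24} and \citet{Golz25} showed that single comparisons can fail to determine mean utilities, and \citet{AS26} determined how many repeated comparisons repair this in a heterogeneous Bradley--Terry model. These impossibility results concern worst cases, whereas we decide the question for each distribution in a nonparametric class. The skew-symmetric form behind our calculations also appears in the study of intransitive dice \citep{SS23}.

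We borrow three ideas. Recovering a mean from comparisons with thresholds of known value is the special regressor method of \citet{Lewbel00}. Nearly noiseless individuals resemble the anchor samples used for learning from pairwise similarities \citep{NIF23}; here their existence is verified from the data, and we prove that they are necessary. Finally, cancelling the error in a quadratic equation by ever faster oscillations is the idea of \citet{Nash54}.

\section{Problem Settings}\label{sec:setting}

\subsection{Uncoupled Regression Problem}

Let $(X,Y)\sim P$ take values in $\X\times\R$, where $\X=\R^d$. We assume throughout that $\E Y^2<\infty$ and that $Y$ has a known density $f$ with distribution function $F$. The \emph{rank} $U=F(Y)$ is uniform on $[0,1]$. Given $X=x$, the target has distribution function $G(y|x)$, mean $m(x)$ and standard deviation $s(x)$. We write $I_x$ for the interior of the convex hull of its support.

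As in \citep{Xu19}, a model $h$ is evaluated by the expected Bregman divergence of a convex function $\phi$:
\begin{equation}\label{eq:risk}
R(h)=\E[\phi(Y)]+\E[h(X)\phi'(h(X))-\phi(h(X))]-\E[Y\phi'(h(X))].
\end{equation}
The regression function $m$ minimizes $R$. Only the last term involves the joint distribution.

For the negative results, we call $P$ \emph{regular} if $P_X$ has no atoms and, for almost every $x$, the target has a log-concave conditional density $p(\cdot|x)$. Gaussian, logistic, Laplace, exponential and uniform noise are all covered. The location, scale and shape may depend on $x$ in any measurable way.

\subsection{Pairwise Comparison Data}

For independent copies $(X,Y)$ and $(X',Y')$, we observe the features $(X^+,X^-)$ of the individuals with the larger and the smaller target. Listing the two in random order gives the equivalent observation $(X,X',Z)$ with $Z=\one\{Y>Y'\}$. We have $n$ independent observations. Their distribution is specified by $P_X$ and
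\[
K(x,x')=\Pr(Y>Y'\mid X=x,\ X'=x').
\]
A \emph{group} is a set $A\subset\X$ with $P_X(A)>0$. We define $K(A,B)$ and $K(x,B)$ by conditioning on membership in groups. In particular, $K(x,\X)=\E[U\mid X=x]$.

Two joint distributions are \emph{equivalent}, written $\tilde P\sim P$, if they have the same $P_X$, $P_Y$ and $K$. We say that $m$ is \emph{identified} if $\tilde m=m$ almost everywhere for every $\tilde P\sim P$, and that $P$ is identified if $\tilde P\sim P$ implies $\tilde P=P$. The competitor $\tilde P$ is unrestricted, since the learner has no model.

If $\tilde P\sim P$, then for every sample size any method has expected excess squared risk at least $\|\tilde m-m\|_{L^2(P_X)}^2/4$ under one of the two. Conversely, identifiability suffices for estimating the last term of \eqref{eq:risk}.

\begin{lem}\label{lem:consistent}
Given $P_Y$, there are estimators $\hat P_n$ with the following property. Whenever $m$ is identified, almost surely $\int y\psi(x)\dd\hat P_n\to\E[Y\psi(X)]$ for all bounded continuous $\psi$.
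\end{lem}

Appendix~\ref{app:consistent} gives the proof.

\subsection{Resolution of a Population}

The \emph{resolution} at level $y$ is
\[
\rho(y)=\operatorname*{ess\,inf}_{x}\ \E[(Y-y)^2\mid X=x]^{1/2}.
\]
It equals the distance from $(y,0)$ to the support of $(m(X),s(X))$ in the plane. Hence $\rho$ is $1$-Lipschitz, and for all $x$ outside a single null set,
\begin{equation}\label{eq:rho}
\rho(y)^2\le\E[(Y-y)^2\mid X=x]\qquad\text{for all }y.
\end{equation}
Moreover, for every $\sigma>\rho(y)$ some group $A$ satisfies $\E[(Y-y)^2\mid X\in A]\le\sigma^2$.

\section{Empirical Risk Minimization by Ladder Calibration}\label{sec:ladder}

In this section, $Y\in[0,1]$ and $0<\fmin\le f\le\fmax$ on $[0,1]$. We measure non-uniformity by
\[
\nu=\fmax/\fmin-1,
\]
and write $\rho_{\min}$ and $\rho_{\max}$ for the extreme values of $\rho$ on $[0,1]$.

Groups $A_1,\dots,A_L$ form a \emph{ladder} if, for every $k$,
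\begin{equation}\label{eq:ladder}
\Big|K(A_k,\X)-\frac kL\Big|\le\frac1L,
\qquad
\sum_{i<k}K(A_i,A_k)+\sum_{i>k}K(A_k,A_i)\le\frac18 .
\end{equation}
In words, the mean ranks are evenly spread and a lower group seldom beats a higher one. Both conditions can be checked from comparisons. Define
\[
w_k=F^{-1}\Big(\frac kL\Big)-F^{-1}\Big(\frac{k-1}L\Big)-\frac1L,
\qquad
m_L(x)=K(x,\X)+\sum_{k=1}^Lw_kK(x,A_k).
\]

\begin{lem}\label{lem:ladder}
\textup{(a)} Every ladder satisfies $|m_L-m|\le8\nu/(\fmax L)$ almost everywhere.

\textup{(b)} Suppose that $\E[(Y-F^{-1}(k/L))^2\mid X\in A_k]\le\sigma^2$ for all $k$, and that $L\le1/(15\fmax\sigma)$. Then \eqref{eq:ladder} holds with the smaller right-hand sides $1/(15L)$ and $1/16$.
\end{lem}

Appendix~\ref{app:ladder} gives the proof. To turn the lemma into a method, fix a finite family $\G$ of candidate groups that contains $\X$, each of probability at least $\kappa$. Let
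\[
\sigma_\G=\max_{y\in[0,1]}\min_{A\in\G}\E[(Y-y)^2\mid X\in A]^{1/2},
\qquad
\eta=\sqrt{\frac{\log(6|\G|^2/\delta)}{n\kappa^2}}.
\]
Estimate each $K(A,B)$ by its empirical frequency. Among sequences from $\G$ of length $L\le1/(32\eta)$, select a longest one whose estimates satisfy \eqref{eq:ladder} with right-hand sides $1/(2L)$ and $3/32$. If there is none, take $L=1$ and $A_1=\X$. With $\hat\E$ denoting empirical means, let $\hat h$ minimize over $\mathcal H$ the risk estimate
\begin{align*}
\hat R(h)={}&\hat\E[h(X)\phi'(h(X))-\phi(h(X))]-\hat\E[Z\phi'(h(X))]\\
&-\sum_{k=1}^Lw_k\,\hat\E[Z\phi'(h(X))\mid X'\in A_k].
\end{align*}
The first line is the RA risk for a uniform target. The second line corrects it according to the group of the loser. The method does not use $\sigma_\G$.

\begin{thm}\label{thm:erm}
Suppose that the classes $\{\phi'(h):h\in\mathcal H\}$ and $\{h\phi'(h)-\phi(h):h\in\mathcal H\}$ are bounded by $M$ and have pseudo-dimension at most $d_0$. If $\eta\le1/32$, then with probability at least $1-\delta$,
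\[
R(\hat h)\le\inf_{h\in\mathcal H}R(h)+CM\left(\nu\sigma_\G+\frac{1+\nu}{\kappa}\sqrt{\frac{d_0+\log(2|\G|/\delta)}{n}}\right),
\]
where $C$ is an absolute constant.
\end{thm}

Appendix~\ref{app:erm} gives the proof. For a suitable finite family, $\sigma_\G$ is arbitrarily close to $\rho_{\max}$. The next theorem shows that the resolution is the right quantity, and that it is essential to know who was compared with whom.

\begin{thm}\label{thm:size}
\textup{(a)} For every $P$ and every $\tilde P\sim P$, we have $|\tilde m-m|\le480\,\nu\rho_{\max}$ almost everywhere.

Now fix a non-uniform $f$ and $\gamma>0$. There is $c=c(f,\gamma)>0$ with the following properties. Let $P$ be any regular distribution with marginal density $f$ that has a group $A$ with $P_X(A)\ge\gamma$ and $p(y|x)\ge\gamma$ for all $x\in A$ and $y\in[0,1]$.

\textup{(b)} Some $\tilde P\sim P$ satisfies $\|\tilde m-m\|_{L^2(P_X)}\ge c\,\rho_{\min}$.

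\textup{(c)} Some $\tilde P$ with the same $P_X$, $P_Y$, $P_{X^+}$ and $P_{X^-}$ satisfies $\|\tilde m-m\|_{L^2(P_X)}\ge c$.
\end{thm}

Appendix~\ref{app:size} gives the proof. Consider any distribution as in (b) whose resolution is of order $\rho$ at all levels. Its irreducible excess squared risk is of order exactly $\rho^2$. For methods that use winners and losers only through their separate distributions, as RA and TT do, it stays bounded below as $\rho\to0$.

For comparison, \citet[Theorem~4]{Xu19} assume that \emph{every} individual has noise bounded by $\sigma$ and obtain a squared bias of order $(1+\nu)^2\sigma^2$. Their assumption implies $\rho_{\max}\le2\sigma$. Our squared bias, of order $\nu^2\rho_{\max}^2$, is therefore never worse up to an absolute constant, and it can be small when nearly everyone is noisy.

\section{Identifiability of the Regression Function}\label{sec:ident}

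We now allow any marginal density, with possibly unbounded support. Uniformity and perfect resolution each guarantee identifiability. The following condition lets them share the levels between them.

\medskip\noindent
\textbf{Condition (U).} For almost every $x$ there is $\lambda(x)>0$ such that $f(y)=\lambda(x)$ for almost every $y\in I_x$ with $\rho(y)>0$.

\begin{thm}\label{thm:main}
Let $P$ be regular.

\textup{(a)} The regression function is identified if and only if Condition \textup{(U)} holds.

\textup{(b)} The distribution $P$ is identified if and only if $\rho=0$ on the support of $P_Y$.

Both ``if'' statements hold without regularity.
\end{thm}

Appendix~\ref{app:main} gives the proof. The ``only if'' statements and Theorem~\ref{thm:size}(b) rest on one construction. Call a nondegenerate compact interval $J$ \emph{short} if $|J|\le\frac16\min_J\rho$.

\begin{thm}\label{thm:flex}
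Let $P$ be regular, and let $\Omega$ be a union of finitely many short intervals with disjoint interiors. Let $A$ be a group with $p(y|x)\ge\gamma>0$ for $x\in A$ and $y\in\Omega$, and put
\[
\Lambda=1+\frac{\operatorname{ess\,sup}_\Omega f}{\gamma P_X(A)},\qquad \epsilon=10^{-8}\Lambda^{-2}.
\]
Let $g$ satisfy $|g|\le\one_A$ and $\E g(X)=0$. Let $a$ be a $1$-Lipschitz function that vanishes outside the middle thirds of the intervals and satisfies $\int af=0$. Then $\Lambda<\infty$, and there is $\tilde P\sim P$ with $|\tilde p-p|\le\frac12p\,\one_\Omega$ and
\[
\tilde m(x)=m(x)+\epsilon\gamma\,g(x)\int a(y)\dd y .
\]
On the middle thirds, $\tilde G(y|x)=G(y|x)-\epsilon\gamma g(x)a(y)$.
\end{thm}

Appendix~\ref{app:flex} gives the proof. The condition $\int af=0$ only says that the perturbation preserves mean ranks. The theorem states that all the other constraints, one for each pair $(x,x')$, can then be restored without changing any conditional mean again.

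The difficulty is that the first perturbation affects individuals who have almost no probability mass nearby with which to compensate. On a short interval, however, every conditional density is almost increasing or almost decreasing. Each individual thus has enough mass either just to the right or just to the left, and we make the repair there. Each repair creates four smaller errors, which we treat in the same way.

\section{Examples}\label{sec:examples}

\paragraph{Independent noise.}
Let $Y=h(X)+\varepsilon$, where $P_X$ is atomless and $\varepsilon$ is independent of $X$, with a log-concave density of unbounded support. Then $\rho>0$ everywhere and each $I_x$ is unbounded. A density cannot be a positive constant on an unbounded interval, so $m$ is \emph{not} identified, whatever $h$ is and however small the noise. This includes the synthetic experiment of \citep{Xu19}, a linear model with Gaussian noise of standard deviation $0.1$.

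\paragraph{Heteroscedastic noise.}
Let $Y=X_1+X_2\varepsilon$ with $X_1,X_2,\varepsilon$ independent and standard normal. Almost every individual is noisy, and the average noise variance is a hundred times that of the experiment above. Yet $(m(X),s(X))=(X_1,|X_2|)$ has the closed upper half-plane as its support. Hence $\rho\equiv0$, and the whole joint distribution \emph{is} identified.

\paragraph{Thurstone's model.}
Apply Theorem~\ref{thm:main}(b) to $Y=X+\varepsilon$ with $X,\varepsilon$ independent and standard normal. It gives a different family of utility distributions with the same winning probabilities $\Phi((x-x')/\sqrt2)$. No common increasing transformation maps the Gaussian family to the new one, because it would have to preserve $P_Y$ and so be the identity.

\section{Conclusions}\label{sec:conclusion}

We characterized the regular distributions for which model-free uncoupled regression from pairwise comparisons is possible. The attainable accuracy is governed by the least noisy individuals at each level, and ladder calibration exploits them without being told who they are.

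Our upper and lower bounds match when the resolution is comparable across levels and some group is broadly noisy; we did not optimize their constants. The converse assumes that the true conditional densities are log-concave, and the competitor we construct need not be. We have not run experiments or studied how to search a large family $\G$ efficiently.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:consistent}}\label{app:consistent}

Consider all distributions with target marginal $P_Y$, under weak convergence. This space is separable, and the map $P\mapsto P_{X^+,X^-}$ is continuous on it because ties have probability zero. Fix a dense sequence. Let $\hat P_n$ be its first element that minimizes, up to $1/n$, the Prokhorov distance between its pair distribution and the empirical one.

Almost surely the pair distributions of $\hat P_n$ converge to the true one. The feature marginal is the average of the distributions of $X^+$ and $X^-$, so it also converges. Hence $(\hat P_n)$ is tight, and every limit point $\tilde P$ is equivalent to $P$. The fixed marginal $P_Y$ makes $y\psi(x)$ uniformly integrable. Along a convergent subsequence, the integrals therefore tend to $\E[\tilde m(X)\psi(X)]=\E[m(X)\psi(X)]$. \qed

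\subsection{Proof of Lemma~\ref{lem:ladder}}\label{app:ladder}

Let $U_1,\dots,U_L$ be independent, with $U_k$ distributed as $U$ given $X\in A_k$. Its distribution function $H_k$ is continuous. We have $\E U_k=K(A_k,\X)$, and $\Pr(U_i>U_k)=K(A_i,A_k)$ for $i\ne k$.

\paragraph{Part (a).}
Choose $q_k$ with $H_k(q_k)=1/2$, and set $q_0=0$ and $q_{L+1}=1$. By independence, for $1\le i<k\le L$,
\begin{equation}\label{eq:median}
\Pr(U_i>q_k)\le2K(A_i,A_k),\qquad \Pr(U_k<q_i)\le2K(A_i,A_k).
\end{equation}
The right-hand sides are at most $1/4$, so $q_0<q_1<\dots<q_{L+1}$. Let $D$ be the largest gap between consecutive $q_k$. By \eqref{eq:median} and \eqref{eq:ladder},
\[
\E U_k\le q_{k+1}+\sum_{i=k+1}^L(q_{i+1}-q_i)\Pr(U_k>q_i)\le q_{k+1}+D/4,
\]
and symmetrically $\E U_k\ge q_{k-1}-D/4$. With the first condition in \eqref{eq:ladder}, this gives
\[
|q_k-k/L|\le2/L+D/4\qquad(0\le k\le L+1).
\]
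Here the lower bound on $q_k$ is trivial for $k\le1$, and the upper bound is trivial for $k\ge L$. It follows that $D\le5/L+D/2$, so $D\le10/L$ and $|q_k-k/L|\le4.5/L$.

Fix $u\in[q_j,q_{j+1}]$ and consider $\sum_k|H_k(u)-\one\{k\le j\}|$. By \eqref{eq:median} and \eqref{eq:ladder}, the terms with $k<j$ sum to at most $1/4$, and so do those with $k>j+1$. The terms with $k=j$ and $k=j+1$ are at most $1/2$ each. Since $|\lfloor Lu\rfloor-j|\le5$, we obtain
\[
\sum_{k=1}^L|H_k(u)-\one\{k\le Lu\}|\le6.5 .
\]
The function $r(u)=F^{-1}(u)-u$ vanishes at $0$. It is Lipschitz with constant $1/\fmin-1/\fmax=\nu/\fmax$, because $\fmin\le1\le\fmax$. Thus $|w_k|\le\nu/(\fmax L)$ and $\sum_{k\le Lu}w_k=r(\lfloor Lu\rfloor/L)$. Consequently,
\[
\Big|u+\sum_kw_kH_k(u)-F^{-1}(u)\Big|\le\frac{7.5\,\nu}{\fmax L}.
\]
Substitute $u=U$ and take the expectation given $X=x$. The claim follows from $\E[H_k(U)\mid X=x]=K(x,A_k)$.

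\paragraph{Part (b).}
The errors $\xi_k=U_k-k/L$ satisfy $\E\xi_k^2\le(\fmax\sigma)^2\le(15L)^{-2}$, which gives the first condition. For $i<k$, Markov's inequality gives
\[
K(A_i,A_k)\le\frac{L^2\,\E(\xi_i-\xi_k)^2}{(k-i)^2}\le\frac{4}{225(k-i)^2}.
\]
The sum in \eqref{eq:ladder} is therefore at most $(4/225)(\pi^2/3)<1/16$. \qed

\subsection{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

Fix $A,B\in\G$. By Chernoff's bound, at least $n\kappa^2/2$ observations have $(X,X')\in A\times B$, except with probability $e^{-n\kappa^2/8}$. Given this, Hoeffding's inequality shows that the estimate of $K(A,B)$ has error at most $\eta$, except with probability $2e^{-n\kappa^2\eta^2}$. With probability at least $1-\delta/2$, both statements hold for all pairs.

On this event, the selected sequence is a ladder, because $L\eta\le1/32$. The default choice $L=1$ is always a ladder. Also, any sequence as in Lemma~\ref{lem:ladder}(b) of length at most $1/(32\eta)$ passes the test. Since $\max(1,\lfloor z\rfloor)\ge z/2$, the selected length satisfies $1/L\le30\fmax\sigma_\G+64\eta$. Lemma~\ref{lem:ladder}(a) then yields
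\begin{equation}\label{eq:bias}
|m_L-m|\le240\,\nu\sigma_\G+512\,\nu\eta .
\end{equation}

We use the following standard bound. For a class bounded by $M$ with pseudo-dimension at most $d_0$, the means of $n'$ independent observations deviate from their expectations by at most $C'M\sqrt{(d_0+\log(2/\delta'))/n'}$ uniformly, with probability $1-\delta'$. It follows from \citep[Theorems~2.6.7 and~2.14.1]{VW96} and the bounded differences inequality.

Apply it with $\delta'=\delta/4$ to the first term of $\hat R$. For each $A\in\G$, apply it with $\delta'=\delta/(4|\G|)$ to $\hat\E[Z\phi'(h(X))\mid X'\in A]$, conditionally on which observations have $X'\in A$. Multiplication by $Z\in\{0,1\}$ does not increase the pseudo-dimension. Since $\sum_k|w_k|\le\nu$, with overall probability $1-\delta$ the function $\hat R(h)$ is uniformly within
\[
C''M\,\frac{1+\nu}{\kappa}\sqrt{\frac{d_0+\log(2|\G|/\delta)}{n}}
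\]
of $\E[h\phi'(h)-\phi(h)]-\E[m_L\phi'(h)]$. The latter differs from $R(h)-\E\phi(Y)$ by at most $M$ times the bound \eqref{eq:bias}. The excess risk of $\hat h$ is at most twice the sum of these two uniform errors. \qed

\subsection{Proof of Theorem~\ref{thm:flex}}\label{app:flex}

We discard the null set of $x$ on which log-concavity or \eqref{eq:rho} fails. Inequalities between densities are meant for almost every $y$, and suprema over $y$ are essential suprema.

\begin{lem}\label{lem:shape}
For every $x$, we have $p(y|x)\rho(y)\le45$. If $J$ is short, then $p(\cdot|x)$ is either \emph{almost increasing} on $J$, meaning that $p(y|x)\le e\,p(y'|x)$ for $y<y'$ in $J$, or \emph{almost decreasing}, meaning the same for $y>y'$.
\end{lem}

\begin{proof}
Let $q$ be the upper semicontinuous version of $p(\cdot|x)$, and let $y_0$ be a mode. Write $\{q\ge q(y_0)/e\}=[y_0-\ell_-,y_0+\ell_+]$ and $\ell=\max(\ell_-,\ell_+)>0$. Since $q$ integrates to one, $q(y_0)\ell\le e$. Log-concavity gives
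\[
q(y)\le q(y_0)\,e^{1-|y-y_0|/\ell}\le(e^2/\ell)\,e^{-|y-y_0|/\ell}.
\]
Hence $\int(y-y_0)^2q\le4e^2\ell^2$, and \eqref{eq:rho} gives $\rho(y)\le6\ell+|y-y_0|$. Therefore $q(y)\rho(y)\le e^2\sup_{v\ge0}(6+v)e^{-v}<45$.

If $y_0\notin J$, then $q$ is monotone on $J$. Otherwise $|J|\le\rho(y_0)/6\le\ell$. If $\ell=\ell_+$, then $q$ is nondecreasing to the left of $y_0$ and at least $q(y_0)/e$ on the rest of $J$, so it is almost increasing. The case $\ell=\ell_-$ is symmetric.
\end{proof}

In particular, $p$ and $f$ are uniformly bounded for $y\in\Omega$, so $\Lambda<\infty$. For an interval $I$, write $I^-,I^0,I^+$ for its left, middle and right thirds. From now on, $I$ always lies within one of the given short intervals.

\paragraph{Step 1: The effect of a perturbation.}
Let $W(x,\cdot)$ be Lipschitz with compact support, and put $\tilde G=G+W$. Since $K(x,x')=\int G(y|x')p(y|x)\dd y$, integration by parts gives $K-\tilde K=\D[W]$, where
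\begin{align*}
\D[W](x,x')={}&\int\big(W(x,y)p(y|x')-W(x',y)p(y|x)\big)\dd y\\
&+\int W(x,y)\,\partial_yW(x',y)\dd y .
\end{align*}
The map $\D$ is additive over perturbations supported on $y$-intervals with disjoint interiors. Define
\[
T\alpha(x)=\int\alpha(y)p(y|x)\dd y,\qquad (b\wedge c)(x,x')=b(x)c(x')-c(x)b(x').
\]
Then $\E[T\alpha(X)]=\int\alpha f$. For $W=b(x)\alpha(y)+c(x)\beta(y)$, we have
\begin{equation}\label{eq:D}
\D[W]=b\wedge T\alpha+c\wedge T\beta+\Big(\int\alpha\beta'\Big)\,b\wedge c .
\end{equation}

\paragraph{Step 2: Splitting an error to the left and right.}
Call a measurable function $b$ \emph{admissible on $I$} if $\E b(X)=0$ and $|b(x)|\le p(y|x)$ for all $x$ and for $y\in I$. Admissibility is preserved by passing to subintervals and by multiplying by a number in $[-1,1]$. Put $\chi=\one_A/P_X(A)$.

We claim that if $|\psi(x)|\le\xi\sup_{I^0}p(\cdot|x)$ for all $x$, with $\xi>0$, then
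\begin{equation}\label{eq:split}
\psi=(\E\psi)\,\chi+e\Lambda\xi\,(\psi^-+\psi^+),\qquad\psi^\pm\text{ admissible on }I^\pm .
\end{equation}
Let $B$ be the set of $x$ whose density is almost increasing on the short interval containing $I$. It is measurable by Fubini's theorem. For $y\in I^+$, we have $|\psi\one_B|(x)\le e\xi\,p(y|x)$. Taking expectations gives $|\E[\psi\one_B]|\le e\xi\sup_\Omega f$. Also, $\chi(x)\le p(y|x)/(\gamma P_X(A))$. Hence
\[
\psi^+=\frac{\psi\one_B-\E[\psi\one_B]\,\chi}{e\Lambda\xi}
\]
is admissible on $I^+$. By Lemma~\ref{lem:shape}, the densities outside $B$ are almost decreasing. The same formula with the complement of $B$ therefore defines $\psi^-$, which proves \eqref{eq:split}.

\paragraph{Step 3: Oscillations.}
Put $N=\lceil3300\Lambda\rceil$ and $\theta=1/(30000N)$. Then
\begin{equation}\label{eq:constants}
\frac{e\Lambda}{900N^2}\le\frac{\theta}{36},\qquad\epsilon\Lambda\le\theta .
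\end{equation}
We construct Lipschitz functions $\alpha,\beta$, supported on $I^0$, such that
\begin{gather}
|\alpha'|,|\beta'|\le\tfrac14,\qquad\int\alpha=\int\beta=\int\alpha f=\int\beta f=0,\label{eq:osc1}\\
\int\alpha\beta'\ge\theta|I|^2,\qquad|T\alpha(x)|,\,|T\beta(x)|\le\frac{|I|^2}{900N^2}\sup_{I^0}p(\cdot|x).\label{eq:osc2}
\end{gather}
The point is that the quadratic term in \eqref{eq:D} has order $1/N$, while the linear terms have order $1/N^2$.

Write $I^0=[y_1,y_1+l]$, where $l=|I|/3$. On this interval, set
\[
\zeta(y)=\alpha(y)+i\beta(y)=\frac{l}{100N}\sum_{k=1}^3z_k\,e^{2\pi ikN(y-y_1)/l}.
\]
Here $z\in\mathbb C^3$ is a unit vector that solves the two complex linear equations $\sum_kz_k=0$ and $\int_{I^0}\zeta f=0$. The first equation makes $\zeta$ vanish at both endpoints, so we can extend it by zero. We have $\int\zeta=0$ and $|\zeta'|\le2\pi\sqrt{14}/100<1/4$, which proves \eqref{eq:osc1}. Since all frequencies are positive,
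\[
\int\alpha\beta'=\frac12\operatorname{Im}\int\bar\zeta\zeta'=\frac{\pi l^2}{10^4N}\sum_kk|z_k|^2\ge\theta|I|^2 .
\]
Finally, the primitive $\int_{y_1}^y\zeta$ vanishes at both endpoints, and its modulus is at most
\[
\frac{l^2}{100\pi N^2}\sum_k\frac{|z_k|}{k}\le\frac{l^2}{200N^2}.
\]
A unimodal density has total variation at most $2\sup_{I^0}p(\cdot|x)$ on the interior of $I^0$. Integration by parts completes the proof of \eqref{eq:osc2}.

\paragraph{Step 4: Replacing one error by four smaller ones.}
An \emph{error on $I$} is a function $\theta|I|^2\,b\wedge c$ with $b$ and $c$ admissible on $I$. Given such an error, take $\alpha,\beta$ from Step~3 and set
\[
\tau=\frac{\theta|I|^2}{\int\alpha\beta'}\in(0,1],\qquad W_I(x,y)=-\tau\,b(x)\alpha(y)+c(x)\beta(y).
\]
This perturbation is supported on $I^0$ and satisfies
\begin{equation}\label{eq:WI}
|\partial_yW_I|\le p/2,\qquad\E[\partial_yW_I(X,y)]=0,\qquad\int W_I(x,y)\dd y=0 .
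\end{equation}
By \eqref{eq:D},
\[
\theta|I|^2\,b\wedge c+\D[W_I]=b\wedge(-\tau T\alpha)+c\wedge T\beta .
\]
Both $T\alpha$ and $T\beta$ have mean zero by \eqref{eq:osc1}. Apply \eqref{eq:split} to $-\tau T\alpha$ and to $T\beta$, with $\xi=|I|^2/(900N^2)$. The right-hand side becomes a sum of four wedge products. Two have both factors admissible on $I^-$, and two have both factors admissible on $I^+$. Each has coefficient $e\Lambda\xi\le\theta(|I|/6)^2$ by \eqref{eq:constants}. Assign them to the two halves of $I^-$ and the two halves of $I^+$. After scaling down one factor, each is an error on its own interval of length $|I|/6$.

\paragraph{Step 5: Iteration.}
The function $b_0=-\gamma g$ is admissible on each given short interval $J$. Start with $W_0=\epsilon b_0(x)a(y)$ and write $a_J=a\one_J$. Since $a_J$ is $1$-Lipschitz and supported on $J^0$, we have $|Ta_J(x)|\le(|J|^2/36)\sup_{J^0}p(\cdot|x)$. By \eqref{eq:D} and \eqref{eq:split},
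\[
\D[W_0]=\epsilon\Big(\int af\Big)b_0\wedge\chi+\sum_J\frac{e\epsilon\Lambda|J|^2}{36}\big(b_0\wedge\psi_J^-+b_0\wedge\psi_J^+\big),
\]
with $\psi_J^\pm$ admissible on $J^\pm$. The first term vanishes by assumption. By \eqref{eq:constants}, the other coefficients are at most $\theta(|J|/3)^2$. Thus $\D[W_0]$ is a sum of errors, one on each $J^\pm$.

Obtain $W_{k+1}$ from $W_k$ by adding the perturbation $W_I$ of Step~4 for every current error. Each perturbation occupies the middle third of its interval, and all its descendants lie in the outer thirds. Hence all the supports have disjoint interiors, and $\D$ is additive over them. By induction, $\D[W_k]$ consists, for each $J$, of $2\cdot4^k$ errors on intervals of length $6^{-k}|J|/3$. Admissible functions are uniformly bounded, so
\[
\sup_{x,x'}|\D[W_k](x,x')|=O\big((4/36)^k\big)\to0 .
\]

By disjointness, $|\partial_yW_k|\le\frac12p\,\one_\Omega$, and $\partial_yW_k$ converges pointwise. For each $x$, it therefore converges in $L^1(\dd y)$, and $W_k(x,\cdot)$ converges uniformly to a compactly supported Lipschitz function $W(x,\cdot)$. Passing to the limit gives $\D[W]=0$.

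Set $\tilde p=p+\partial_yW$ and keep $P_X$. Then $\tilde p$ is a conditional density with $|\tilde p-p|\le\frac12p\,\one_\Omega$, and $\tilde K=K$. The target marginal is unchanged, by \eqref{eq:WI} and $\E b_0=0$. Thus $\tilde P\sim P$. On the original middle thirds we have $W=W_0$. Finally, \eqref{eq:WI} gives
\[
\tilde m(x)-m(x)=-\int W(x,y)\dd y=-\int W_0(x,y)\dd y=\epsilon\gamma\,g(x)\int a .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

\paragraph{Part (a).}
Let $\sigma>\rho_{\max}$ and $L=\max(1,\lfloor1/(15\fmax\sigma)\rfloor)$. A ladder of length $L$ exists, trivially if $L=1$ and by Lemma~\ref{lem:ladder}(b) otherwise. Both \eqref{eq:ladder} and $m_L$ depend only on $P_X$, $P_Y$ and $K$. Lemma~\ref{lem:ladder}(a) therefore applies under both $P$ and $\tilde P$, and shows that $m$ and $\tilde m$ are each within $240\nu\sigma$ of the same function $m_L$. Let $\sigma\downarrow\rho_{\max}$.

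\paragraph{Part (b).}
We may assume $\rho_{\min}>0$. Since $P_X$ is atomless, we can take $g=\pm1$ on two halves of $A$ of equal probability, and $g=0$ elsewhere.

Divide $[0,1]$ into $S\ge6/\rho_{\min}$ equal intervals, which are short. Let $a_j$ be the tent function with slopes $\pm1$ on the middle third of the $j$th interval, so that $\int a_j=1/(36S^2)$. Put
\[
f_j=\frac{\int a_jf}{\int a_j},\qquad\lambda=\frac{\sum_jf_j}{\sum_jf_j^2},\qquad a=\frac{\fmin}{\fmax}\sum_j(1-\lambda f_j)\,a_j .
\]
Since $0\le\lambda f_j\le\fmax/\fmin$, the function $a$ is $1$-Lipschitz. Moreover, $\int af=0$ and
\[
\int a=\frac{\fmin}{36\fmax S}\left(1-\frac{(S^{-1}\sum_jf_j)^2}{S^{-1}\sum_jf_j^2}\right).
\]
The linear maps sending $f$ to the step function with values $f_j$ have norm at most $\sqrt6$ on $L^2[0,1]$. They converge to the identity on continuous functions, and hence on all of $L^2[0,1]$. The bracket therefore tends to $1-1/\int f^2$, which is positive because $f$ is not uniform. It exceeds half of this limit for all $S\ge S_0(f)$.

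Take $S=\max(S_0,\lceil6/\rho_{\min}\rceil)$. Since $\rho_{\min}\le1$, we get $\int a\ge c'(f)\rho_{\min}$. Theorem~\ref{thm:flex} applies with $\Lambda\le1+\fmax/\gamma^2$, and $\|g\|_{L^2(P_X)}\ge\sqrt\gamma$ gives the claim.

\paragraph{Part (c).}
Since $f$ is not constant, there is a $1$-Lipschitz function $a$ supported in $[0,1]$, depending only on $f$, with $\int af=0$ and $\int a>0$. With $g$ as above, $\tilde p=p-\gamma g(x)a'(y)$ is a conditional density with the same target marginal. It changes $m(x)$ by $\gamma g(x)\int a$, and it changes $\E[U\mid X=x]$ by $\gamma g(x)\int af=0$. The distributions of $X^+$ and $X^-$ have densities $2\E[U\mid X=x]$ and $2-2\E[U\mid X=x]$ with respect to $P_X$, so they are unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove the ``if'' statements, without assuming regularity. Fix $\tilde P\sim P$ and let
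\[
\mathcal Z=\{t\in\R:\ G(t|X)=\tilde G(t|X)\text{ almost surely}\}.
\]
This set is closed, because $\E|G(t|X)-G(t'|X)|=|F(t)-F(t')|$, and likewise for $\tilde G$.

\begin{lem}\label{lem:pinned}
The set $\mathcal Z$ contains every non-isolated point of $\{\rho=0\}$, and every $t$ with $\Pr(t\in I_X)=0$.
\end{lem}

\begin{proof}
Suppose that $t$ is a limit of zeros $t'<t$ of $\rho$; the other side is symmetric. Choose groups $A_j$ and $A_j'$ whose targets under $P$ converge in mean square to $t$ and $t'$, respectively. Then
\[
K(A_j',A_j)\to0,\qquad K(A_j,\X)\to F(t),\qquad K(A_j',\X)\to F(t').
\]
Let $V_j$ and $V_j'$ be independent ranks drawn from these groups under $\tilde P$. Their means tend to $F(t)$ and $F(t')$. By Jensen's inequality,
\[
\E(\E V_j'-V_j)_+\le\E(V_j'-V_j)_+\le K(A_j',A_j)\to0 .
\]
Thus $\E(F(t')-V_j)_+\to0$. Letting $t'\uparrow t$ gives $\E(F(t)-V_j)_+\to0$. Since $\E V_j\to F(t)$, we conclude that $V_j\to F(t)$ in probability.

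The rank within any group $B$ has a continuous distribution. Hence $K(A_j,B)$ tends to $\tilde P(Y\le t\mid X\in B)$. Computed under $P$, the same sequence tends to $P(Y\le t\mid X\in B)$. Since $B$ is arbitrary, $t\in\mathcal Z$.

Next suppose that $\Pr(t\in I_X)=0$. Since $\Pr(Y=t)=0$, we have $G(t|X)=\one_B(X)$ almost surely for some set $B$. Then $P_X(B)=F(t)$ and $\E[U\one_B(X)]=F(t)^2/2$, and both identities also hold under $\tilde P$. Among events of probability $F(t)$, only $\{U\le F(t)\}$ attains this minimal value, up to null sets. Thus $\tilde G(t|X)=\one_B(X)$ almost surely.
\end{proof}

\paragraph{Sufficiency in (b).}
The support of $P_Y$ has no isolated points. If $\rho$ vanishes on it, then it is contained in $\mathcal Z$ by Lemma~\ref{lem:pinned}. Both distributions place $Y$ in this support, so $\tilde P=P$.

\paragraph{Sufficiency in (a).}
Let $O$ be a connected component of $\R\setminus\mathcal Z$. By Lemma~\ref{lem:pinned}, $\rho$ has only countably many zeros in $O$, and every $t\in O$ lies in $I_x$ for some $x$ satisfying (U). Hence $f$ is almost everywhere constant near each point of $O$. By connectedness, it is almost everywhere constant on $O$. If $O$ meets $I_x$ and $x$ satisfies (U), this constant is $\lambda(x)$.

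Put $D_x=G(\cdot|x)-\tilde G(\cdot|x)$. For almost every $x$, the following hold.
\begin{itemize}
\item The function $D_x$ vanishes almost everywhere on $\mathcal Z$, by Fubini's theorem. It also vanishes at the countably many finite endpoints of the components.
\item The distribution $G(\cdot|x)$ has no atom at these endpoints or at the countably many zeros of $\rho$ outside $\mathcal Z$, since $P_Y$ has no atoms.
\item Condition (U) and \eqref{eq:rho} hold at $x$, both conditional means are finite, and both conditional mean ranks agree.
\end{itemize}
Fix such an $x$, and let $O$ be a component disjoint from $I_x$. Then $G(\cdot|x)$ gives no mass to the closure of $O$. This includes the case of a point mass, which by \eqref{eq:rho} sits at a zero of $\rho$. Since $D_x$ vanishes at the finite endpoints of $O$ and at $\pm\infty$, monotonicity of $\tilde G(\cdot|x)$ gives $D_x=0$ on $O$.

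On every other component, $f=\lambda(x)$ almost everywhere. Therefore
\[
\lambda(x)\big(\tilde m(x)-m(x)\big)=\lambda(x)\int D_x=\int D_xf=\tilde K(x,\X)-K(x,\X)=0,
\]
and $\tilde m(x)=m(x)$.

\paragraph{Necessity in (a).}
Let $P$ be regular. Each $p(\cdot|x)$ is positive and continuous on $I_x$. Since $\Pr(f(Y)=0)=0$, for almost every $x$ we have $f>0$ almost everywhere on $I_x$. If (U) fails, then for a set of $x$ of positive probability, $f$ is not almost everywhere constant on the open set $I_x\cap\{\rho>0\}$.

For such an $x$, choose two Lebesgue points of $f$ in this open set with different positive values. Around them we find disjoint short intervals $J_1,J_2\subset I_x$ whose tent functions $a_1,a_2$, supported on the middle thirds, satisfy
\[
0<\frac{\int a_1f}{\int a_1}<\frac{\int a_2f}{\int a_2}.
\]
By continuity, the endpoints can be taken rational. The density $p(\cdot|x)$ is bounded below on $J_1\cup J_2$ by a rational $\gamma>0$. There are countably many triples $(J_1,J_2,\gamma)$, so one of them works for all $x$ in some group $A$.

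Take $g=\pm1$ on two halves of $A$ of equal probability and $g=0$ elsewhere. Let $a$ be a small positive multiple of $a_1/\int a_1f-a_2/\int a_2f$. Then $\int af=0$ and $\int a>0$. Theorem~\ref{thm:flex} gives $\tilde P\sim P$ with $\tilde m\ne m$ on $A$.

\paragraph{Necessity in (b).}
If $\rho$ is positive at a point of the support of $P_Y$, then $\Pr(\rho(Y)>0)>0$. Thus $I_x\cap\{\rho>0\}$ is nonempty with positive probability. The same countability argument gives a short interval $J$ and a group $A$ on which $p$ is bounded below. Take $g$ as above, and any nonzero $1$-Lipschitz function $a$ supported on $J^0$ with $\int af=0$. Theorem~\ref{thm:flex} gives $\tilde P\sim P$ with $\tilde G-G=-\epsilon\gamma ga$ for $y\in J^0$, so $\tilde P\ne P$. \qed

\end{document}
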